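# Minimax rates for minimal Sobolev norm solutions in nonparametric instrumental regression, without identification or exact solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the moment equation of nonparametric instrumental regression has many solutions, or none, a penalty of order $s\ge0$ selects the least squares solution of minimal $H^s$ norm. I derive the minimax $H^s$ risk for this target under a source condition of order $\beta$, with no lower bound on the operator. The design density and the conditional second moment of the response are bounded. The operator is smoothing of order $a>1/2$ in the regressor and $b>0$ in the instrument.

The rate is explicit in the sample size and in the size $\rho$ of the least squares residual. It changes form at $s=b/(2b+1)$ and $s=1/2$. For a large enough class constant, the upper and lower bounds match if $\beta\le2$, or $b\ge1/4$, or $\rho$ stays away from zero. A logarithmic gap remains at the two critical values of $s$. The estimator uses the parameters of the class. When an exact solution exists, the rate improves the bound of Florens, Johannes and Van Bellegem by a power of the sample size.

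*Keywords:* Instrumental variable, Ill-posed inverse problem, Identification, Misspecification, Sobolev norm, Minimax rate

*JEL classifications:* Primary C14; secondary C26

## 1 Introduction

Let $Y$ be a response, $Z\in[0,1]^d$ an endogenous regressor and $W\in[0,1]^q$ an instrument. Nonparametric instrumental regression looks for $\varphi$ such that $\mathbb E(Y-\varphi(Z)|W)=0$. In operator form this reads

$$T\varphi=r,\qquad Tg(w)=\int g(z)f_{ZW}(z,w)\,dz,\qquad r(w)=\mathbb E(Y|W=w)f_W(w).\tag{1.1}$$

The equation can have many solutions if the instrument is not rich enough, and none if it is invalid. A natural target in both situations is $\varphi_s^+$, the minimizer of $\|T\varphi-r\|$ with the smallest $H^s$ norm.

Florens, Johannes and Van Bellegem (2011), henceforth FJV, study Tikhonov estimators of this target. Under a source condition of order $\beta$, their Theorems 2.2 and 4.1 bound the $H^s$ risk by

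$$\big(\mathbb E\|\hat r-r\|^2+\mathbb E\|\hat T-T\|^2\big)^{(\beta\wedge2)/(1+\beta\wedge2)}.\tag{1.2}$$

Their Theorem 3.3 removes the cap at $\beta=2$ when $T$ is adapted to the Sobolev scale, a two-sided link condition that forces identification. The bound (1.2) is the same for every penalty, and its proof uses $T\varphi_s^+=r$.

Minimax rates for identified models are due to Hall and Horowitz (2005) and Chen and Reiss (2011). Without identification, upper bounds are given by Babii and Florens (2018), Bennett et al. (2023), Li et al. (2024) and Ghassami, Robins and Rotnitzky (2025). Meunier et al. (2024) obtain minimax rates for the solution of minimal kernel norm, under a link condition on the identified component. All of these suppose that (1.1) has a solution.

The closest work without that assumption is Shen et al. (2026). As a step towards inference on functionals, they bound the error of a Tikhonov-regularized adversarial estimator of the minimal $L^2$ norm least squares solution. Their norms and complexity conditions differ from those used here. I know of no published minimax rate for $\varphi_s^+$ that dispenses with both the link condition and the existence of a solution.

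This paper gives that rate, under the conditions listed in the abstract. There are three steps.

(A) Theorem 2.1, the main result, replaces (1.2) by matching bounds in the sample size $n$ and the residual size $\rho$. The null space of $T$ is unknown and may be infinite-dimensional.

(B) Theorem 3.1 gives the corresponding rate for adapted operators. It sharpens Theorem 3.3 of FJV and serves as a benchmark.

(C) Section 4 reads off the effect of the penalty. For $s<1/2$, every estimator saturates. For $s\ge1/2$, $b\ge1/4$ and $\rho=0$, there is no saturation, even without a link condition.

Several ingredients are classical. A nonzero residual squares the condition number of a least squares problem (Wedin, 1973; for ill-posed problems, Vainikko and Veretennikov, 1986), and it adds a variance term in GMM (Hall and Inoue, 2003). The estimator combines split-sample instruments (Angrist and Krueger, 1995), hyperbolic cross truncation (Pereverzev, 1995) and growing batches (Friedlander and Schmidt, 2012). Its analysis uses an argument of Davis and Kahan (1970). The mixtures in the lower bound follow Birgé and Massart (1995) and Robins et al. (2009). All proofs are in the appendix.

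## 2 Minimax rate in the nonidentified case

### 2.1 Least squares solutions and source conditions

Let $(e_j)$ and $(\tilde e_k)$ be the real trigonometric bases of $L^2[0,1]^d$ and $L^2[0,1]^q$. They are ordered by frequency and start with the constant function. Write $P_j$ and $\Pi_k$ for the projections on the first $j$ and $k$ elements.

For $t\in\mathbb R$, the $H^t$ norm is given by $\|g\|_t^2=\sum_j j^{2t}\langle g,e_j\rangle^2$, and likewise for functions of $w$. Thus order $t$ means $td$ derivatives in $z$, or $tq$ derivatives in $w$. The data are $n$ independent copies of $(Y,Z,W)$.

**Assumption 2.1 (Regularity).** *For constants $a>1/2$, $b>0$, $L\ge1$ and all $g\in L^2$,*

$$f_{ZW}\le L,\qquad \mathbb E(Y^2|W)\le L,\qquad \|Tg\|\le L\|g\|_{-a},\qquad \|Tg\|_b\le L\|g\|.$$

No lower bound on $T$ is imposed. Let $\Lambda e_j=je_j$, and put

$$T_s=T\Lambda^{-s},\qquad A=T_s^\star T_s,\qquad \phi=\Lambda^s\varphi_s^+ .$$

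Then $\phi$ is the minimal norm least squares solution of $T_s\phi=r$, and the residual $\Delta=r-T\varphi_s^+$ satisfies $T^\star\Delta=0$.

**Assumption 2.2 (Source condition and residual).** *The solution $\varphi_s^+$ exists, $\phi=A^{\beta/2}\psi$ with $\|\psi\|\le L$, and $\|\Delta\|\le\rho$.*

This is the source condition of Theorem 4.1 of FJV, written in $L^2$ coordinates. Their model is the case $\rho=0$. Assumption 2.1 gives $\|r\|\le L$, so $\rho=L$ leaves the residual unrestricted. Let $\mathcal P(\rho)$ be the set of laws satisfying both assumptions.

### 2.2 The rate of convergence

Put $\gamma=a\vee b$, $s^*=b/(2b+1)$, and

$$\nu_0=\frac1{\gamma+s},\qquad \nu_1=(1-2s)_+\,\nu_0,\qquad \nu_2=(1-2s-s/b)_+\,\nu_0 .$$

Let $\lambda_n$ be the largest of the five numbers

$$\lambda^{(1)}=n^{-\frac1{2\beta+2+\nu_0}},\qquad \lambda^{(2)}=n^{-\frac2{2\beta+4+\nu_2+1/b}},\qquad \lambda^{(3)}=\Big(\frac{\rho^2}{n}\Big)^{\frac1{2\beta+4+\nu_1}},$$

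$$\lambda^{(4)}=\Big(\frac{\rho^{1/b}}{n^2}\Big)^{\frac1{2\beta+4+\nu_2+(\beta+2)/b}},\qquad \lambda^{(5)}=n^{-\frac{a+s}{(2a+1)(\beta\vee1)}} .$$

Throughout, $n$ is large and $\rho\in[0,L]$ may depend on $n$. Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, on $\rho$ or on the law.

**Theorem 2.1.** *Let $s\ge0$ and $\beta>0$.*

*(i) There is $L_0=L_0(d,q,a,b,s,\beta)$ such that, for $L\ge L_0$,*

$$\inf_{\hat\varphi}\ \sup_{\mathcal P(\rho)}\ \mathbb E\|\hat\varphi-\varphi_s^+\|_s^2\ \gtrsim\ \lambda_n^{2\beta}.$$

*(ii) Suppose that $\beta\le2$, or $b\ge1/4$, or $\rho\ge\rho_0$ for a constant $\rho_0>0$. If $s\notin\{s^*,1/2\}$, the estimator of Section 2.3 satisfies*

$$\sup_{\mathcal P(\rho)}\ \mathbb E\|\hat\varphi-\varphi_s^+\|_s^2\ \lesssim\ \lambda_n^{2\beta}.$$

*If $s\in\{s^*,1/2\}$, this holds with $n/\log n$ in place of $n$ in $\lambda_n$.*

**Remark 2.1.** **(i)** Each term has its own origin.

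- $\lambda^{(1)}$ gives the classical rate.
- $\lambda^{(2)}$ is the cost of learning which functions of $W$ are good instruments.
- $\lambda^{(3)}$ comes from the product of the residual with the sampling error in $T$.
- $\lambda^{(4)}$ comes from high frequencies of $W$, where $r$ and the range of $T$ can be correlated without this being detectable.
- $\lambda^{(5)}$ is the cost of learning the null space of $T$.

**(ii)** For $\rho=0$, the theorem improves on (1.2) by a power of $n$. Indeed, $Te_1=f_W$ and $T^\star\tilde e_1=f_Z$. The classical lower bound for density estimation therefore gives $\sup\mathbb E\|\hat T-T\|^2\gtrsim n^{-2/(2+1/c)}$, where $c=a\wedge b$.

For $\beta\le2$, the bound (1.2) is thus at best $n^{-2\beta/((\beta+1)(2+1/c))}$. Each of $\lambda^{(1)},\lambda^{(2)},\lambda^{(5)}$ is polynomially smaller than $n^{-1/((\beta+1)(2+1/c))}$. For $\beta>2$, (1.2) does not improve, while the class only shrinks, up to a change of $L$.

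**(iii)** The upper bound uses only that the bases are uniformly bounded and have polynomially growing Lipschitz constants. It therefore also covers the sine basis used by FJV.

### 2.3 The estimator

Let $\lambda=\lambda_n$, with $n/\log n$ in place of $n$ at the two critical values of $s$. Set

$$N=\lambda^{-\nu_0},\qquad M=\lceil\lambda^{-(\beta\vee1)/(a+s)}\rceil,\qquad \kappa=\min(\lambda,\lambda^{\beta+2}/\rho),$$

with $\kappa=\lambda$ if $\rho=0$.

A *profile* is a nonincreasing sequence of integers $K(1),\dots,K(M)\ge0$. It specifies how many instruments are used for each $e_j$. Write $\mathbf k_K(w)=\sum_{k\le K}\tilde e_k(w)\tilde e_k$. Given a profile and a subsample, let $\hat T$ be the average of the operators $\xi$ defined by

$$\xi e_j=j^{-s}e_j(Z)\,\mathbf k_{K(j)}(W)\quad(j\le M),\qquad \xi e_j=0\quad(j>M).$$

Its mean $S$ satisfies $Se_j=\Pi_{K(j)}T_se_j$ for $j\le M$. The *hyperbolic profile* at level $x\in(0,1]$ is

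$$K_x(j)=\lfloor(x2^{si})^{-1/b}\rfloor\qquad\text{for }2^i\le j<2^{i+1}.$$

*Step 1: find the directions that can be estimated.* Use the profile $K_\lambda$ if $\beta<1$, and the constant profile $\lceil\lambda^{-(\beta\vee2)/(2b)}\rceil$ if $\beta\ge1$. Compute $\hat T'$ and $\hat T''$ on two disjoint subsamples of size $\lfloor n/4\rfloor$, and put

$$\hat A=\tfrac12(\hat T'^\star\hat T''+\hat T''^\star\hat T').$$

Let $V$ be the span of the eigenvectors of $\hat A$ with eigenvalue at least $C_1\lambda^2$, where $C_1$ is a large constant. Let $\hat A_V$ be the compression of $\hat A$ to $V$.

*Step 2: solve the normal equation on $V$.* Put $I=\lceil\log_2n\rceil$ and $\phi_0=0$. For $i=1,\dots,I$, take two fresh subsamples of size $n_i=\lfloor n/(8(I-i+1)^2)\rfloor$. On the first, compute $\hat T_i$ with the profile $K_\kappa$. On the second, compute the average $\hat u_i$ of

$$\{Y-(\Lambda^{-s}\phi_{i-1})(Z)\}\,\mathbf k_{K_\kappa(1)}(W).$$

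Then update

$$\phi_i=\phi_{i-1}+\hat A_V^{-1}P_V\hat T_i^\star\hat u_i .$$

The estimator $\hat\varphi$ is the $H^s$ projection of $\Lambda^{-s}\phi_I$ on the $H^s$ ball of radius $L^{1+\beta}$. Fewer than $n$ observations are used.

### 2.4 Example

**Example 2.1.** Take $d=q=1$ and $a=b=s=1$, so that the penalty controls one derivative. The bound (1.2) is never better than $n^{-4/9}$. The minimax rate is $n^{-4\beta/(4\beta+5)}$ if $\rho=0$, and $n^{-\beta/(\beta+2)}$ if the residual is unrestricted. For $\beta=2$ these are $n^{-8/13}$ and $n^{-1/2}$.

## 3 Minimax rate with an adapted operator

**Assumption 3.1.** *For all $g$, $\|Tg\|\ge L^{-1}\|g\|_{-a}$. The least squares solution $\varphi$ exists, $\|\varphi\|_p\le L$ for some $p>0$, and $\|r-T\varphi\|\le\rho$.*

Let $\mathcal A(\rho)$ be the set of laws satisfying Assumptions 2.1 and 3.1. Comparing singular values shows that it is empty unless $b\le a$. Let $\mu_n=\max_{i\le4}\lambda^{(i)}$, evaluated at $s=0$ and $\beta=p/a$.

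**Theorem 3.1.** *Let $b\le a$ and $-a\le s'\le p$. If $L$ is large enough, then*

$$\inf_{\hat\varphi}\ \sup_{\mathcal A(\rho)}\ \mathbb E\|\hat\varphi-\varphi\|_{s'}^2\ \asymp\ \mu_n^{2(p-s')/a}.$$

*The upper bound holds for every $L\ge1$.*

## 4 The effect of a stronger penalty

Changing $s$ changes the target, the loss and the source class together. With that understood, the two theorems have the following consequences for $L$ large enough.

**(i) Saturation.** If $s<1/2$, no estimator has worst-case risk of smaller order than $n^{-2(a+s)/(2a+1)}$, however large $\beta$ is. If $s\ge1/2$, $b\ge1/4$ and $\rho=0$, the exponent of the minimax rate tends to one as $\beta\to\infty$.

**(ii) A fixed residual.** If $s>1/2$ and $\rho>0$ is fixed, the minimax rate for all $\beta>0$ and $b>0$ is

$$n^{-\frac{\beta}{\beta+2}\min\left(1,\frac{4b}{2b+1}\right)}.$$

It does not depend on $a$ or $s$, and it has an elbow at $b=1/2$.

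**(iii) What the link condition buys.** Let $b\le a$, and compare the two theorems with $p=s+\beta(a+s)$ and $s'=s$. For $s\le s^*$, the four terms of Theorem 3.1 equal the first four terms of Theorem 2.1, so the link condition only removes $\lambda^{(5)}$. For $s>s^*$ it also reduces the second and fourth terms, and for $s>1/2$ the third. The reason is that, without a link condition, the weakest directions of $T$ can be low frequencies, on which the penalty has no effect.

## 5 Discussion

Three questions are left open. The first is the corner $\beta>2$, $b<1/4$, $\rho\to0$ of Theorem 2.1, where I prove the lower bound but no matching upper bound. The second is the exact logarithmic factor at $s\in\{s^*,1/2\}$. The third is a data-driven choice of the tuning parameters.

As in FJV, least squares refers to Lebesgue measure in (1.1). When $\rho>0$, another weighting would define another target.

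## A Proofs

Write $D_\alpha(m)=\sum_{j\le m}j^{-\alpha}$ and $\ell=\log^4n$. An event is *overwhelming* if its complement has probability $O(n^{-C})$ for every $C$, uniformly over the class. Note that $\lambda$ lies between two negative powers of $n$. Its definition gives

$$\frac Nn\lesssim\lambda^{2\beta+2},\quad \frac{\rho^2D_{2s}(N)}n\lesssim\lambda^{2\beta+4},\quad \frac{\kappa^{-1/b}D_{2s+s/b}(N)}{n^2}\lesssim\lambda^{2\beta+4},\quad \frac{D_{2s}(M)}n\lesssim\lambda^{2(\beta\vee1)}.\tag{A.1}$$

The last inequality follows from $\lambda\ge\lambda^{(5)}$ if $s<1/2$, and from the first inequality otherwise.

**Lemma A.1.** *(i) For the profile $K_x$, $\|S-T_sP_M\|\le C_*x$, where $C_*=C_*(L,s)$.*

*(ii) For any profile, $S$ is the sum of an operator of rank $O(N)$ and an operator of Hilbert–Schmidt norm $O(\lambda\sqrt N)$.*

*(iii) A subspace on which $\|T_sg\|\ge\lambda\|g\|$ has dimension $O(N)$.*

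*Proof.* (i) The case $s=0$ is immediate. For $s>0$, let $g_i$ be the component of $P_Mg$ on the indices $2^i\le j<2^{i+1}$, and let $K_i=K_x(2^i)$. Then

$$|\langle u,(T_sP_M-S)g\rangle|\le L\sum_i2^{-si}\|(\mathrm{Id}-\Pi_{K_i})u\|_{-b}\|g_i\|.$$

Moreover,

$$\sum_i4^{-si}\|(\mathrm{Id}-\Pi_{K_i})u\|_{-b}^2=\sum_k\langle u,\tilde e_k\rangle^2\sum_{i:\,k^b2^{si}>1/x}(k^b2^{si})^{-2}\le\frac{x^2\|u\|^2}{1-4^{-s}}.$$

The Cauchy–Schwarz inequality gives (i).

For (ii) and (iii), note that $\|Te_j\|\le Lj^{-a}$ and $\|T^\star\tilde e_k\|\le Lk^{-b}$. Since $\gamma>1/2$, the operator $(\mathrm{Id}-\Pi_m)T_s(\mathrm{Id}-P_m)$ has squared Hilbert–Schmidt norm $O(m^{1-2\gamma-2s})$. Its operator norm is at most $Lm^{-\gamma-s}$, and it differs from $T_s$ by an operator of rank at most $2m$. This proves (iii).

The matrix of $S$ is that of $T_s$ with some entries set to zero. Separating its first $\lceil N\rceil$ rows and columns proves (ii). □

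The next lemma rests on the following inequality. Let $X$ be a sum of independent centered matrices of size $m_1\times m_2$, each of norm at most $R$. Put

$$\sigma^2=\|\mathbb EXX^\star\|\vee\|\mathbb EX^\star X\|,\qquad v^2=\sup_{\|C\|_{HS}\le1}\mathbb E\langle X,C\rangle^2 .$$

There is a universal constant $C'$ such that, for $t\ge1\vee\log(m_1+m_2)$,

$$\mathbb P\{\|X\|>C'(\sigma+vt^{3/2}+Rt^2)\}\le2(m_1+m_2)e^{-t}.\tag{A.2}$$

This is the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2), applied to the self-adjoint dilation of $X$. To obtain this form, use their bounds $\|X_{\rm free}\|\le2\sigma$ and $\sigma_*\le v$, and Young's inequality.

**Lemma A.2.** *Fix a profile with $M$ and $K(1)$ bounded by a power of $n$. Let $E'=\hat T'-S$ and $E''=\hat T''-S$ come from independent subsamples of size $\asymp n$. Put*

$$\eta^2=n^{-2}\sum_{j\le M}j^{-2s}K(j),\qquad \delta=\sqrt{D_{2s}(M)/n}+\ell/\sqrt n+\ell\eta,$$

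*and suppose $\delta\lesssim1$. For any deterministic Hilbert–Schmidt operator $B$ with values in $L^2[0,1]^q$, with overwhelming probability,*

$$\|B^\star E'\|\lesssim\|B\|_{HS}/\sqrt n+\delta\|B\|,\qquad \|E'^\star E''\|\lesssim\delta^2+\ell\eta .$$

*Proof.* Since $f_{ZW}\le L$, Parseval's identity gives, for every Hilbert–Schmidt $C$,

$$\mathbb E\langle\xi,C\rangle^2\le L\sum_{j\le M}j^{-2s}\|\Pi_{K(j)}Ce_j\|^2.\tag{A.3}$$

The parameters of $X=B^\star E'$ in (A.2) therefore satisfy

$$\sigma^2\lesssim\frac1n\Big(\|B\|_{HS}^2+\sum_jj^{-2s}\|\Pi_{K(j)}B\|^2\Big),\qquad v^2\lesssim\frac{\|B\|^2}n,$$

$$R^2\lesssim\frac1{n^2}\sup_w\sum_jj^{-2s}\|B^\star\mathbf k_{K(j)}(w)\|^2 .\tag{A.4}$$

As $\|\mathbf k_K(w)\|^2\le2K$, we have $R\lesssim\eta\|B\|$. Taking $t=\log^2n$ proves the first claim.

Next, with overwhelming probability, for all $K\le K(1)$ and all $w$,

$$\|E'\|_{HS}\lesssim\sqrt n\,\eta\log n,\qquad \|\Pi_KE'\|\lesssim\sqrt{K/n}+\delta,\qquad \|E'^\star\mathbf k_K(w)\|\lesssim\sqrt K .$$

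The first bound is Hoeffding's inequality for each entry. The second is the first claim with $B=\Pi_K$. The third is the first claim with the rank-one operator $B=\mathbf k_K(w)$, applied on a grid of polynomial size and extended by Lipschitz continuity.

Condition on $E'$, and apply (A.4) to $E''$ with $B=E'$. This gives $\sigma\lesssim\eta\log n+\delta^2$, $v\lesssim\eta\log n$ and $R\lesssim\eta$. The second claim follows from (A.2). □

Step 2 will only use the following properties of $V$. Here $C_2\ge1\vee10C_*$ is a constant.

- **(V1)** $V$ lies in the range of $P_M$. For $g\in V$, $\|T_sg\|\ge C_2\lambda\|g\|$ and $|\langle(\hat A-A)g,g\rangle|\le\frac1{10}\|T_sg\|^2$.
- **(V2)** $\|T_s(\phi-P_V\phi)\|\lesssim\lambda^{\beta+1}$.

**Lemma A.3.** *Under the conditions of Theorem 2.1(ii), if $C_1$ is large enough, then with overwhelming probability (V1) and (V2) hold and $\|\phi-P_V\phi\|\lesssim\lambda^\beta$.*

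*Proof.* **The size of $\eta$.** We show that $\ell\eta\lesssim\lambda^{\beta\vee2}$ for the profile of Step 1. We use (A.1) and $\kappa\le\lambda$ throughout.

- If $\beta<1$, then $\eta^2\lesssim\lambda^{-1/b}D_{2s+s/b}(M)/n^2$. When $b\le a$ or $s\ge s^*$, this sum is of the same order at $M$ as at $N$, so $\eta^2\lesssim\lambda^{2\beta+4}$. Otherwise $(\lambda M^s)^{-1/b}\lesssim N$, because $a(b+s)\le b(a+s)$. Then $\eta^2\lesssim(N/n)(M^{1-2s}/n)\lesssim\lambda^{2\beta+4}$.
- If $1\le\beta\le2$, then $\eta^2\lesssim\lambda^{-1/b}M/n^2\lesssim\lambda^{4+2\beta-\beta/(a+s)}$. The exponent exceeds $4$, because $a>1/2$.
- If $\beta>2$ and $b\ge1/4$, then $K(1)\lesssim\lambda^{-2\beta}\lesssim n\lambda^2$, so $\eta^2\lesssim\lambda^{2\beta+2}$.
- If $\beta>2$, $b<1/4$ and $\rho\ge\rho_0$, then $K(1)M\lesssim\lambda^{-\beta/b}\lesssim\kappa^{-1/b}$, so $\eta^2\lesssim\lambda^{2\beta+4}$.

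In each case a spare power of $\lambda$ absorbs $\ell$. With (A.1), it follows that $\delta\lesssim\lambda^{\beta\vee1}$.

**The form of the perturbation.** Let $\Gamma=(A+\lambda^2)^{1/2}$. We claim that, with overwhelming probability,

$$\hat A-A=\Gamma X+X^\star\Gamma+Q,\qquad \|X\|\lesssim\lambda^{\beta\vee1},\qquad \|Q\|\lesssim\lambda^{\beta\vee2}.\tag{A.5}$$

Consider the bias first. If $\|S'-T_s\|\lesssim\lambda^{\beta\vee1}$, then $S'^\star S'-A$ has this form, with $X=\Gamma^{-1}T_s^\star(S'-T_s)$. Note that $\|T_s-T_sP_M\|\le L\lambda^{\beta\vee1}$. For $\beta<1$, take $S'=S$ and use Lemma A.1(i). For $\beta\ge1$, take $S'=T_sP_M$ and use

$$\|S'^\star S'-S^\star S\|=\|(\mathrm{Id}-\Pi_{K(1)})T_sP_M\|^2\lesssim\lambda^{\beta\vee2}.$$

In both cases $\|S-T_s\|\lesssim\lambda$, so $B=S\Gamma^{-1}$ has norm $O(1)$. Split $B$ according to the projection on the range of the finite rank part in Lemma A.1(ii). Since $\|\Gamma^{-1}\|\le1/\lambda$, this gives $\|B\|_{HS}\lesssim\sqrt N$.

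Now $\hat A-S^\star S$ is the symmetric part of $\Gamma B^\star(E'+E'')+E'^\star E''$. Lemma A.2 yields (A.5).

**Consequences.** By (A.5), there is a constant $C_0$ such that, for all $g$,

$$|\langle(\hat A-A)g,g\rangle|\le\tfrac1{20}\|T_sg\|^2+C_0\lambda^2\|g\|^2.\tag{A.6}$$

Increase $C_2$ so that $C_2^2\ge20C_0$, and take $C_1\ge C_0+2C_2^2$. Then (V1) follows. With $P^\perp=\mathrm{Id}-P_V$, (A.6) also gives

$$\|\hat AP^\perp\|\le C_1\lambda^2,\qquad \|T_sP^\perp\|\le\|\Gamma P^\perp\|\lesssim\lambda .$$

Let $F$ be the spectral projection of $A$ on $[2C_1\lambda^2,\infty)$, and put $\vartheta=\|FA^{\beta/2}P^\perp\|$. Since $P^\perp$ commutes with $\hat A$,

$$FA^{\beta/2}P^\perp=FA^{\beta/2-1}\big\{P^\perp\hat AP^\perp-(\Gamma X+X^\star\Gamma+Q)P^\perp\big\}.$$

The first term has norm at most $\vartheta/2$, because $\|FA^{-1}\|\le1/(2C_1\lambda^2)$. For the others, use

$$\|FA^{\beta/2-1}\Gamma\|\lesssim\lambda^{-(1-\beta)_+},\qquad \|FA^{\beta/2-1}\|\lesssim\lambda^{-(2-\beta)_+}.$$

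They contribute $O(\lambda^\beta)$, so $\vartheta\lesssim\lambda^\beta$. Also $\|(\mathrm{Id}-F)A^{\beta/2}\|\lesssim\lambda^\beta$. Hence $\|P^\perp\phi\|\le L\|A^{\beta/2}P^\perp\|\lesssim\lambda^\beta$. Finally, (V2) follows from $\|T_sP^\perp\|\lesssim\lambda$. □

**Lemma A.4.** *Suppose that (V1), (V2) and the first three inequalities of (A.1) hold, and that $\|\phi\|\lesssim1$. Then, conditionally on Step 1,*

$$\mathbb E\|T_s(\phi_I-P_V\phi)\|^2\lesssim\lambda^{2\beta+2}.$$

*Proof.* We may assume $V\ne\{0\}$. By Lemma A.1(iii), $\dim V\lesssim N$. On $V$, put

$$G=(P_VAP_V)^{-1/2},\qquad H=G\hat A_VG,\qquad y_i=G^{-1}(\phi_i-P_V\phi).$$

Then $\|y_i\|=\|T_s(\phi_i-P_V\phi)\|$. By (V1), $\|G\|\le1/(C_2\lambda)$ and $\|H-\mathrm{Id}\|\le1/10$. Let $S$ now correspond to the profile $K_\kappa$. Lemma A.1(i) gives $\|(S-T_s)G\|\le1/10$. The update reads

$$y_i=y_{i-1}+H^{-1}(\hat T_iG)^\star\hat u_i .$$

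**Mean.** Given the past, the mean of $y_i$ is

$$H^{-1}\{H-(SG)^\star T_sG\}y_{i-1}+H^{-1}(SG)^\star\{\Delta+T_s(\phi-P_V\phi)\}.$$

The first operator has norm at most $2/9$. Since $T_s^\star\Delta=0$,

$$\|(SG)^\star\Delta\|=\|((S-T_s)G)^\star\Delta\|\lesssim\kappa\rho/\lambda\le\lambda^{\beta+1}.$$

With (V2), the conditional mean has norm at most $\frac14\|y_{i-1}\|+C\lambda^{\beta+1}$.

**Variance.** Let $E_i=\hat T_i-S$, and let $u=\Pi_{K_\kappa(1)}(r-T_s\phi_{i-1})$ be the conditional mean of $\hat u_i$. The centered part of $(\hat T_iG)^\star\hat u_i$ is

$$(\hat T_iG)^\star(\hat u_i-u)+(E_iG)^\star u .$$

By Assumption 2.1, for every $v\in L^2[0,1]^q$,

$$\mathbb E\big[\{Y-(\Lambda^{-s}\phi_{i-1})(Z)\}^2v(W)^2\big]\lesssim(1+\|\phi_{i-1}\|^2)\|v\|^2 .$$

So the first part has second moment $O\big((1+\|\phi_{i-1}\|^2)\,\mathbb E\|\hat T_iG\|_{HS}^2/n_i\big)$.

For a nonincreasing nonnegative sequence $(w_j)$, we have $\sum_jw_j\|P_Ve_j\|^2\le\sum_{j\le\dim V}w_j$. Summing (A.3) over an orthonormal basis of $V$ therefore gives

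$$\mathbb E\|E_iP_V\|_{HS}^2\lesssim\frac{\kappa^{-1/b}D_{2s+s/b}(N)}{n_i},\qquad \mathbb E\|P_VE_i^\star u\|^2\lesssim\frac{\|u\|^2D_{2s}(N)}{n_i}.$$

We also have

$$\|SG\|_{HS}^2\lesssim N,\qquad \|\phi_{i-1}\|\lesssim1+\|y_{i-1}\|/\lambda,\qquad \|u\|\lesssim\rho+\lambda^{\beta+1}+\|y_{i-1}\|.$$

By (A.1), the conditional variance of $y_i$ is at most a constant times

$$(n/n_i)^2\big(\lambda^{2\beta+2}+\lambda^{2\beta}\|y_{i-1}\|^2\big).$$

**Recursion.** Since $n/n_i\lesssim(I-i+1)^2\lesssim\log^2n$, for large $n$,

$$\mathbb E\|y_i\|^2\le\tfrac12\mathbb E\|y_{i-1}\|^2+C(I-i+1)^4\lambda^{2\beta+2}.$$

Iterate, using $\|y_0\|\lesssim1$ and $2^{-I}\le1/n\lesssim\lambda^{2\beta+2}$. □

**Proof of Theorem 2.1(ii).** On the event of Lemma A.3, Lemma A.4 and (V1) give $\mathbb E\|\phi_I-\phi\|^2\lesssim\lambda^{2\beta}$. As $\|\phi\|\le L^{1+\beta}$, the final projection does not increase the loss. It also keeps the loss bounded on the complementary event, whose contribution is negligible. □

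For the lower bounds, write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma A.5.** *Let $p_{\sigma\tau}=p_0+\sigma\xi_1+\tau\xi_2\ge1/2$ be probability densities for all $\sigma,\tau\in[-1,1]$. Put $\Phi_{\sigma\tau}=p_{\sigma\tau}^{\otimes k}$, $M_+=\frac12(\Phi_{++}+\Phi_{--})$ and $M_-=\frac12(\Phi_{+-}+\Phi_{-+})$. Then*

$$\mathsf H^2(M_+,M_-)\lesssim k(k-1)\|\xi_1\|_\infty^2\|\xi_2\|_\infty^2 .$$

*Proof.* For $k\le1$ the mixtures coincide, so let $k\ge2$. For $\sigma,\tau=\pm1$, write

$$\Phi_{\sigma\tau}^{1/4}=u_0+\sigma u_1+\tau u_2+\sigma\tau u_{12}.$$

The left side is positive, so $u_0\ge\max(|u_1|,|u_2|,|u_{12}|)$. Every monomial in the expansion of $M_+-M_-=\frac12\sum\sigma\tau\Phi_{\sigma\tau}$ contains $u_{12}$ or $u_1u_2$. By Jensen's inequality, $M_++M_-\ge2u_0^4$. Thus

$$\mathsf H^2\le\int\frac{(M_+-M_-)^2}{M_++M_-}\lesssim\|u_0\|_{L^4}^2\|u_{12}\|_{L^4}^2+\|u_1\|_{L^4}^2\|u_2\|_{L^4}^2 .$$

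Here $\|u_0\|_{L^4}\le1$.

Let $U_1,U_2,U_{12}$ be the sums over the $k$ observations of $\xi_1/p_{\sigma\tau}$, $\xi_2/p_{\sigma\tau}$ and $\xi_1\xi_2/p_{\sigma\tau}^2$. The functions $u_1,u_2,u_{12}$ are averages of $\partial_\sigma\Phi^{1/4}$, $\partial_\tau\Phi^{1/4}$ and $\partial_\sigma\partial_\tau\Phi^{1/4}$. These derivatives equal $\Phi^{1/4}$ times $U_1/4$, $U_2/4$ and $U_1U_2/16-U_{12}/4$.

Under $\Phi_{\sigma\tau}$, the sums $U_1$ and $U_2$ have independent, centered, bounded terms. Their fourth and eighth moments give

$$\|u_i\|_{L^4}\lesssim\sqrt k\,\|\xi_i\|_\infty,\qquad \|u_{12}\|_{L^4}\lesssim k\|\xi_1\|_\infty\|\xi_2\|_\infty .$$

Since $k^2\le2k(k-1)$, the lemma follows. □

**Proof of Theorem 2.1(i).** Let $\lambda=\lambda_n$ and $N=\lambda^{-\nu_0}$. We distinguish five cases, according to which $\lambda^{(i)}$ equals $\lambda$. Below, $\epsilon$ is a small constant, chosen last.

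**Reduction.** Let $J=\{m+1,\dots,2m\}$. Draw $\theta$ uniformly from $\{\pm1\}^J$, and independently draw a matrix $\Omega=(\omega_{kj})$ of independent signs. The law of the data will depend on $(\theta,\Omega)$. Let $\bar P_\theta$ be the law of the sample averaged over $\Omega$. Suppose that:

- **(a)** $\mathsf H(\bar P_\theta,\bar P_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate.
- **(b)** With probability at least $15/16$, the law belongs to the class, and the coefficients of $\phi$ on $J$ are within Euclidean distance $\alpha\sqrt m/6$ of $\alpha\theta$.

We apply Assouad's argument. By (a), the signs of the coefficients of any estimator miss each $\theta_j$ with probability at least $1/4$. So they miss at least $m/8$ coordinates with probability at least $1/8$. By (b), with probability at least $1/16$ the law is in the class and the error is at least $\alpha\sqrt m(8^{-1/2}-1/6)$. The minimax risk is therefore $\gtrsim\alpha^2m$.

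**Building blocks.** Take sufficiently smooth Daubechies wavelets supported in $[0,1/2]^q$, and number them $v_2,v_3,\dots$ by increasing level. They are orthonormal and have integral zero. By the wavelet description of Sobolev spaces (Meyer, 1992) and the bounded overlap of supports,

$$\Big\|\sum_jx_jv_j\Big\|_b^2\lesssim\sum_jj^{2b}x_j^2,\qquad \sup_w\sum_{j\in J}|v_j(w)|\lesssim\sqrt m .$$

Fix a nonzero smooth function $h$, compactly supported inside $[1/2,1]^q$, with $|h|\le1$ and $\int h=0$. Put $c_h=\|h\|$. Divide this cube into $K$ equal cubes, called cells. Let $h_k$ be the copy of $h$ rescaled to cell $k$, with the same height. Then $\|h_k\|^2=c_h^2/K$. By scaling and interpolation, $\|u\|_b\lesssim K^b\|u\|$ on the span of the $h_k$.

Let $Y\in\{\pm1\}$. With respect to the uniform law, the data have density

$$f_0(z,w)+\sum_kh_k(w)\{g_k(z)+y\,r_k\},\qquad f_0=1+\mu\sum_{j\in J}j^se_j(z)v_j(w),\tag{A.7}$$

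where $\mu\in\{0,\lambda\}$ and $|g_k|,|r_k|\le1/4$.

In Cases 1–4, $m$ is $1$ or $\lceil N\rceil$, so $\lambda m^{s+\gamma}\lesssim1$. Since $\gamma>1/2$, $\lambda m^{s+1/2}$ decreases as a power of $n$, and $f_0\to1$ uniformly. Thus (A.7) is a density bounded below by $1/2$. It has $f_{ZW}\le3/2$ and $r=\sum_kr_kh_k$. Each cell has probability $2^{-q}/K$, whatever the $g_k$ and $r_k$.

**Cases 1, 2 and 4.** Take $m=\lceil N\rceil$, except that $m=1$ in Cases 2 and 4 when $s\ge s^*$.

In Cases 1 and 2, put $\mu=0$ and $t=\lambda$. In Case 4, put $\mu=\lambda$ and $t=\lambda^{\beta+2}/\rho$. There $t\le\lambda$, because $\lambda\ge\lambda^{(2)}$. In all three cases, put

$$x=\frac{\epsilon\lambda^{\beta+2}}{t\sqrt m}.$$

Fix a small absolute constant $\delta_0$ and a large constant $C_3$. Let $K$ be the smallest $q$-th power above $C_3(tm^s)^{-1/b}$, so that $K\gtrsim C_3m$. With $\chi$ the projection of $\mathbb R$ on $[-1/4,1/4]$, define

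$$g_k(z)=\chi\Big(t\sum_{j\in J}j^s\omega_{kj}e_j(z)\Big),\qquad r_k=\chi\Big(x\sum_{j\in J}\theta_j\omega_{kj}\Big).$$

*Condition (a).* Changing $\theta_j$ changes the density by at most $2x$. By convexity, $\mathsf H^2\lesssim nx^2$. In Case 1 this is $O(\epsilon^2)$.

For Cases 2 and 4, condition on the cell of each observation and on all columns of $\Omega$ other than column $j$. Their law does not depend on $\theta$, and the cells are then independent. In cell $k$ the density has the form of Lemma A.5, with

$$\sigma=\omega_{kj},\qquad \tau=\theta_j\omega_{kj},\qquad \|\xi_1\|_\infty\lesssim tm^s,\qquad \|\xi_2\|_\infty\le x .$$

The cell counts $N_k$ satisfy $\sum_k\mathbb EN_k(N_k-1)\le n^2/K$. Hence

$$\mathsf H^2\lesssim\frac{n^2t^2m^{2s}x^2}K\lesssim\epsilon^2n^2\lambda^{2\beta+4}\,t^{1/b}\,m^{-(1-2s-s/b)}\asymp\epsilon^2,$$

by the definitions of $\lambda^{(2)}$ and $\lambda^{(4)}$.

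*Condition (b).* Put $\Sigma=\Omega^\top\Omega/K$ and $\mathbf d=(r_k)_k-x\Omega\theta$. With probability at least $15/16$, the following three events occur.

1. No $g_k$ is clipped. Hoeffding's inequality on a grid of polynomial size bounds all the arguments of $\chi$ by $O(\lambda m^s\sqrt{m\log n})$, which tends to zero.
2. $\|\Sigma-\mathrm{Id}\|\le\delta_0$. This is the standard bound for sample covariances of sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1), for $C_3$ large.
3. $|\mathbf d|\le\delta_0x\sqrt{mK}$. Indeed, $|u-\chi(u)|\le4u^2$ gives $\mathbb E|\mathbf d|^2\le48K(x^2m)^2$, and $x^2m\le\epsilon^2L^2$. Markov's inequality applies.

On these events, $T_se_1=1$, and $T_se_j=\mu v_j+t\sum_k\omega_{kj}h_k$ for $j\in J$. The other $e_j$ are mapped to zero. The span of $(e_j)_{j\in J}$ is invariant under $A$ and contains $T_s^\star r$. On this span,

$$A=\mu^2+c_h^2t^2\Sigma\asymp\lambda^2,\qquad T_s^\star r=c_h^2t\,\big(x\Sigma\theta+\Omega^\top\mathbf d/K\big).$$

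Therefore

$$\phi=\alpha(\theta+\zeta),\qquad \alpha=\frac{c_h^2tx}{\mu^2+c_h^2t^2},\qquad |\zeta|\le C\delta_0\sqrt m\le\frac{\sqrt m}6,$$

and $\alpha\sqrt m\asymp\epsilon\lambda^\beta$. In particular, $\|A^{-\beta/2}\phi\|\lesssim\epsilon$.

Assumption 2.1 holds for $L\ge L_0$, because $\lambda m^s\lesssim m^{-a}$ and $(\mu m^b+tK^b)m^s\lesssim1$.

It remains to bound the residual. In Cases 1 and 2, $xm\to0$, so no $r_k$ is clipped. Then $r=T_s\big((x/t)\sum_j\theta_je_j\big)$ and $\Delta=0$. In Case 4, $\|\Delta\|\le\|r\|\le2x\sqrt m=2\epsilon\rho\le\rho$. This proves (b), with $\alpha^2m\asymp\lambda^{2\beta}$.

**Case 3.** Take $m=\lceil N\rceil$ if $s<1/2$, and $m=1$ otherwise. In (A.7), let $K=1$, $\mu=\lambda$, $r_1=\epsilon\rho$, and

$$g_1=t\sum_{j\in J}j^s\theta_je_j,\qquad t=\epsilon m^{-s}/\sqrt n .$$

Since $\lambda\ge\lambda^{(1)}$, we have $n\gtrsim m^{2\gamma+1}$ and $t^2m\lesssim\lambda^2$. Hence $\|g_1\|_\infty\to0$ and $\|g_1\|_a\lesssim1$, and Assumption 2.1 holds. Neighbouring laws satisfy $\mathsf H^2\lesssim nt^2m^{2s}=\epsilon^2$.

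On the span of $(e_j)_{j\in J}$, we have $A=\lambda^2+c_h^2t^2\theta\theta^\top\asymp\lambda^2$, and

$$\phi=\alpha\theta,\qquad \alpha=\frac{c_h^2t\epsilon\rho}{\lambda^2+c_h^2t^2m}.$$

The definition of $\lambda^{(3)}$ gives $\alpha\sqrt m\asymp\epsilon^2\lambda^\beta$, so the source condition holds. Finally, $\|\Delta\|\le\|r\|\le\rho$.

**Case 5.** Take $m=\lceil n^{1/(2a+1)}\rceil$, $K=1$ and $\mu=0$. Define $t$ and $g_1$ as in Case 3, but add $e_2/8$ to $g_1$ if $\beta\ge1$. Then $\|g_1\|_\infty\le1/4$ and $\|g_1\|_a\lesssim1$, so Assumption 2.1 holds. Again $\mathsf H^2\lesssim\epsilon^2$.

The number $\tau=\|g_1\|_{-s}$ does not depend on $\theta$. Put $r_1=\epsilon\tau^{1+\beta}$. Then $\Delta=0$, and

$$\phi=\epsilon\tau^{\beta-1}\Lambda^{-s}g_1 .$$

This is an eigenvector of $A$ with eigenvalue $c_h^2\tau^2$, and its norm is $\epsilon\tau^\beta$. So the source condition holds. Here $\alpha=\epsilon\tau^{\beta-1}t$, and

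$$\alpha^2m\asymp(t^2m)^{\beta\wedge1}\asymp(\lambda^{(5)})^{2\beta}.\qquad\square$$

**Proof of Theorem 3.1.** Put $s=0$, $\beta=p/a$ and $\lambda=\mu_n$. The first three inequalities of (A.1) hold, with $N=\lambda^{-1/a}$.

*Upper bound.* Run Step 1 with $M=\lceil N\rceil$ and the profile $K_\lambda$. Then $\eta^2\lesssim\lambda^{2\beta+4}$ and $\delta\lesssim\lambda$. The proof of Lemma A.3 gives (A.5) with $\|X\|\lesssim\lambda$ and $\|Q\|\lesssim\lambda^2$, and hence (A.6).

Take for $V$ the range of $P_m$, where $m=\lfloor(LC_2\lambda)^{-1/a}\rfloor$. Assumption 3.1 and (A.6) give (V1). Property (V2) follows from $\|T(\varphi-P_m\varphi)\|\le L^2m^{-a-p}$. So Lemma A.4 applies. If $\hat A_V$ is singular, set $\phi_I=0$.

Now use

$$\|g\|_{s'}\le Lm^{s'+a}\|Tg\|\quad(g\in V),\qquad \|\varphi-P_m\varphi\|_{s'}\le Lm^{s'-p}.$$

On the overwhelming event, the conditional risk is $O(m^{2(s'-p)})$. Projecting on $\{\|g\|_p\le L\}$ in the $H^{s'}$ norm controls the complementary event.

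*Lower bound.* Use Cases 1–4 above, where now $m=\lceil N\rceil$ always. Add to $f_0$ the function

$$\epsilon_0\sum_{j\ge2,\ j\notin J}j^{-a}e_j(z)v_j(w).$$

As $a>1/2$, it is bounded by $1/4$ for a small constant $\epsilon_0$. It vanishes on the cells, so the Hellinger bounds are unchanged. Its range is orthogonal to $r$, to the constants and to $Te_j$ for $j\in J$. So the least squares solution and the residual are unchanged.

The modified operator satisfies $\|Tg\|\asymp\|g\|_{-a}$ and, since $b\le a$, $\|Tg\|_b\lesssim\|g\|$. Also $\|\varphi\|_p\lesssim\epsilon m^p\lambda^\beta\lesssim\epsilon$. The laws in (b) therefore belong to $\mathcal A(\rho)$ for large $L$. The $H^{s'}$ risk is $\gtrsim m^{2s'}\lambda^{2\beta}\asymp\lambda^{2(p-s')/a}$. □
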